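\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\lb}{lb}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\title{\bf Dimension-free convergence rates with optimal exponent for polynomials in few quadratic forms on sphere products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the moment-SOS hierarchy on a product of $m$ unit spheres, for objectives of the form $\sum_j x_j^TA_jx_j+F(q_1,\dots,q_k)$. Here $F$ is a fixed polynomial, the $q_i$ are quadratic polynomials whose matrices have operator norm at most one, and the $A_j$ are arbitrary symmetric matrices. We prove that for every $\varepsilon>0$ the error at order $t$ is at most $Ct^{-4+\varepsilon}$, where $C$ depends only on $F$, $m$ and $\varepsilon$. In particular, $C$ depends neither on the dimensions of the spheres nor on the $A_j$. It follows that the hierarchy for the squared order $2$ quantum Wasserstein distance, with the Frobenius cost, has error $O(t^{-4+\varepsilon})$ uniformly over all dimensions and all pairs of states, with no assumption of dual attainment. The exponent $4$ is optimal in both results: in every dimension $n\ge 8$, the worst-case error for the squared distance is at least $c\,t^{-4}$.

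\medskip
\noindent{\small\textbf{Keywords.} polynomial optimization, moment-SOS hierarchy, dimension-free degree bounds, quadratic maps, quantum Wasserstein distance}
\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $\X=S^{n_1-1}\times\dots\times S^{n_m-1}\subset\R^n$ be a product of unit spheres, with points $x=(x_1,\dots,x_m)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $A[x]:=x^TAx$. Given a polynomial $F$ in $k$ variables, we are interested in the minimum $f_{\min}$ over $\X$ of
\begin{equation}
\label{eq:class}
f(x)=\sum_{j=1}^m A_j[x_j]+F\big(q_1(x),\dots,q_k(x)\big),
\end{equation}
where $q_i(x)=Q_i[(1,x)]$, all matrices are symmetric, and $\|Q_i\|\le1$. We regard $F$ and $m$ as fixed, and $n$ as arbitrarily large. The $Q_i$ may have full rank and need not commute.

Objectives of this form are the Lagrangians of moment problems in which the second moments of each $x_j$ are prescribed. The $A_j$ are then the multipliers, and no bound on them is available in advance. Our main example is the order $2$ quantum Wasserstein distance, for which $m=k=2$.

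\subsection{The hierarchy of lower bounds}
Let $\Sigma_t$ be the cone of functions on $\X$ that are sums of squares of polynomials of degree at most $t$. The hierarchy of Lasserre \cite{lasserre} consists of the semidefinite programs
\[
\lb(f)_t:=\sup\{\tau\in\R: f-\tau\in\Sigma_t\}.
\]
The sphere equations form a Gr\"obner basis of the vanishing ideal of $\X$, so these are the usual Putinar-type bounds. They converge to $f_{\min}$ by \cite{putinar}.

A \emph{pseudo-expectation of order $t$} is a linear functional $L$ on the polynomial functions of degree at most $2t$ on $\X$, with $L(1)=1$ and $L\ge0$ on $\Sigma_t$. Since $1$ is an interior point of $\Sigma_t$, the bound $\lb(f)_t$ is the infimum of $L(f)$ over all such $L$.

\subsection{Related works on convergence rates}
The polynomial kernel method gives the rate $O(t^{-2})$ on the sphere \cite{fang}, on the ball and the simplex \cite{slot}, and on the hypercube \cite{laurentslot}, using Schm\"udgen-type certificates. Magron \cite{magron} extended it to products of these sets. He deduced the same rate for the hierarchy of Chhatoi and Magron \cite{cm} that approximates the quantum Wasserstein distance of Beatty and Stilck Fran\c{c}a \cite{beatty}. For states on $\C^n$, his result requires $t\ge32n$ and an optimal dual solution. Its constant grows with $n$ and with the norm of that solution. Whether the rate can be improved was asked in \cite{cm}.

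In fixed dimension the worst-case rate is now known to be $t^{-4}$. Blomenhofer et al.\ \cite{bgh} announced this, with formal proofs in Lean, for Archimedean descriptions satisfying the linear independence constraint qualification. Zhao and Gan \cite{zhaogan} proved it on the torus. Zeiss and Berta \cite{zeiss} proved it on the complex bi-sphere for forms $(x\otimes y)^*H(x\otimes y)$, with a constant $O(n^5\|H\|)$. The upper bounds of \cite{zhaogan,zeiss} localize $x$ near a point at a scale of order $1/t$, which is not possible when $n$ is much larger than $t$.

Dimension-free guarantees for semidefinite hierarchies are known in some other regimes, for instance for separability in Hilbert--Schmidt norm \cite{jwx}. That norm is not suited to \eqref{eq:class}, since the operator representing $|x^*y|^2$ has Hilbert--Schmidt norm $n$. Finally, problems involving a fixed number of quadratic forms can be solved in polynomial time by methods of real algebraic geometry \cite{barvinok,gp,bienstock}. These methods give no bound on the degree of a sum of squares certificate.

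\subsection{Our contributions}
Our main result is that, for the class \eqref{eq:class}, the exponent $4$ holds uniformly in the dimension.

\begin{theorem}
\label{th:main}
Let $F$ be a real polynomial, $m\ge1$ and $\varepsilon>0$. There is a constant $C=C(F,m,\varepsilon)$ such that, for all dimensions $n_1,\dots,n_m$, all $f$ of the form \eqref{eq:class} with $\|Q_i\|\le 1$, and all $t\ge\max\{1,\deg F\}$,
\[
0\le f_{\min}-\lb(f)_t\le C\,t^{-4+\varepsilon}.
\]
\end{theorem}

The proof occupies Sections \ref{sec:prelim} and \ref{sec:proof}. It does not give an explicit constant, and we do not know whether the loss $t^\varepsilon$ can be removed.

Because $C$ does not depend on the $A_j$, the same bound holds for moment problems with prescribed second moments, whether or not their duals are attained (Corollary \ref{cor:gmp}). For the squared quantum Wasserstein distance we also prove a lower bound. Its worst-case error over all dimensions and states is therefore $t^{-4+o(1)}$ (Theorem \ref{th:qw}), and the exponent in Theorem \ref{th:main} cannot be increased.

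\subsection{Outline of the proof technique}
We treat a pseudo-expectation as the law of a random vector $x$, and condition it by sums of squares as in \cite{bks}. We cannot localize $x$ itself, so we build a model of it in bounded dimension.
\begin{enumerate}
\item Any bounded number of quadratic forms can be localized near their values at a true point $z$ (Lemma \ref{lem:point}). The vector $x$ need not be close to $z$.
\item Moving $x$ by little more than $1/t$ makes these forms constant, up to an arbitrarily large negative power of $t$ (Lemma \ref{lem:freeze}).
\item Suppose that the Lagrangian matrix at $x$ is known up to a small relative error and an additive error $t^{-b}$. Then $x$ can be replaced by $z+h$, where $h$ is small and ranges in a space of bounded dimension. This raises the objective by at most about $t^{-b-2}$ (Lemma \ref{lem:transfer}).
\item In bounded dimension, completing squares bounds the objective from below. It also determines the Lagrangian matrix up to an additive error of about $t^{-b/2-1}$ (Lemma \ref{lem:update}).
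\end{enumerate}
Alternating the last two steps from $b=0$ gives the exponents $2,3,7/2,15/4,\dots$

Several ingredients are borrowed. The completion of squares in step 4 is in the spirit of Fefferman and Phong \cite{fp}, and is a variant of the cubic lemma used in \cite{zhaogan,zeiss}. Step 1 uses Jackson kernels and polynomial versions of amplitude amplification \cite{bhmt} and of classical shadows \cite{hkp}. Step 2 combines an approximate form of facial reduction \cite{bw} with the splitting into scales used in quantum mean estimation \cite{heinrich}. The notation $\prec$ below is adapted from random matrix theory \cite{eky}.

\section{Preliminaries: conditioning a pseudo-expectation}
\label{sec:prelim}
Add to $\X$ a factor $S^0=\{\pm1\}$, with coordinate $x_0=e_0^Tx$, and replace $f(x)$ by $f(x_0x)$. The minimum is unchanged, and a certificate restricts to $x_0=1$. So we assume in Sections \ref{sec:prelim} and \ref{sec:proof} that this factor is one of the $m$ spheres and that $q_i=Q_i[x]$. After subtracting constants, we also assume that each $A_j$ has smallest eigenvalue $0$.

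We use the Markov--Luk\'acs theorem in the following form. If $\xi$ and $1-\xi$ belong to $\Sigma_j$, then
\begin{equation}
\label{eq:ml}
P\ge0\text{ on }[0,1],\quad \deg P\le d\quad\Longrightarrow\quad P(\xi)\in\Sigma_{jd}.
\end{equation}
We also use that a univariate matrix polynomial which is positive semidefinite on $\R$ has the form $B^TB$, for a matrix polynomial $B$ \cite{clr}.

A \emph{kernel of order $d$} is a family $\mathsf K_\omega\in\Sigma_d$, indexed by a measure space, with $\int\mathsf K_\omega\,d\omega=1$ on $\X$. Given $L$ of order $t$, draw $\omega$ with density $L(\mathsf K_\omega)$ and put $L_\omega(g):=L(\mathsf K_\omega g)/L(\mathsf K_\omega)$. This is a pseudo-expectation of order $t-d$. For integrable families $g_\omega$ of degree at most $2(t-d)$, one has
\begin{equation}
\label{eq:average}
\EE\,L_\omega(g_\omega)=L\Big(\int\mathsf K_\omega g_\omega\,d\omega\Big).
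\end{equation}
Indices with $L(\mathsf K_\omega)=0$ contribute nothing to the right-hand side, since $1$ is interior to $\Sigma_{t-d}$. A product of kernels is a kernel, and the orders add.

\subsection{Critical sequences}
Since $m\pm q_i\in\Sigma_1$, there is a constant $c_0\ge1$ with $|L(F(q))|\le c_0$ for all $L$ of order at least $\deg F$. Let $\err(t)\le2c_0$ be the supremum of $f_{\min}-\lb(f)_t$ over all instances with the given $F$ and $m$. Put
\[
\alpha:=\sup\{a:\err(t)=O(t^{-a})\}.
\]
Theorem \ref{th:main} says that $\alpha\ge4$. \emph{Until the end of Section \ref{sec:proof}, we assume for contradiction that $\alpha<4$.} Then $\err(t)\le t^{-\alpha+o(1)}$, with equality along a subsequence.

A \emph{critical sequence} consists, for each $t$ in an infinite set, of an instance with $\|A_j\|\le t^{10}$ and a pseudo-expectation $L$ of order at least $(1-o(1))t$, such that
\[
f_{\min}-L(f)\ge t^{-\alpha-o(1)}.
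\]
Critical sequences exist. Indeed, capping the eigenvalues of the $A_j$ at $t^{10}$ does not increase $L(f)$. A minimizer of the capped objective has components of norm $O(t^{-5})$ in the capped eigenspaces. Removing them and normalizing shows that $f_{\min}$ drops by $O(t^{-5})$ only.

From now on all objects depend on $t$. ``Bounded'' means bounded along the sequence, inequalities are asserted for large $t$, and we pass to subsequences freely.

Let $g$ be a polynomial map of bounded degree, with values in a Euclidean space of any dimension, and let $a>0$. We write $g\prec a$, or $g=O_\prec(a)$, if
\[
L(|g|^{2p})\le t^{o(1)}a^{2p}\quad\text{for every fixed integer }p\ge1.
\]

\begin{lemma}
\label{lem:rules}
Let all polynomials and sums of squares below have bounded degree.
\begin{enumerate}
\item[(i)] If $h\prec a^2$ and $h-|g|^2$ is a sum of squares, then $g\prec a$.
\item[(ii)] If $g\prec a$ and $g'\prec a'$, then $g+g'\prec a+a'$, and products and inner products of $g$ and $g'$ are $O_\prec(aa')$. Also $Sg\prec\|S\|a$ for a matrix $S$, and $|L(g)|\le t^{o(1)}a$.
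\item[(iii)] If $g\prec a\le1$ and $\beta\prec t^{O(1)}$ is a sum of squares, then $L(\beta|g|^2)\le t^{o(1)}a^2L(\beta)+t^{-10}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), $h^p-|g|^{2p}$ is a sum of squares. For scalars, (ii) follows from the Cauchy--Schwarz inequality for $L$. The vector case follows from (i) and Lagrange's identity. For (iii), fix $\epsilon>0$ and let $\xi=|g|^2/(t^\epsilon a^2)$. The polynomial $1-\xi+\xi^{2p}$ is a sum of squares, so $L(\beta\xi)\le L(\beta)+t^{O(1)-2p\epsilon}$. Take $p$ large.
\end{proof}

\begin{lemma}
\label{lem:refine}
Let $L$ be critical and consider a kernel of order $o(t)$. Let $Z_1,Z_2,\dots$ be nonnegative functions of $\omega$, each defined for large $t$, with $\EE Z_i\le t^{o(1)}$. Then $\omega$ can be chosen so that $L_\omega$ is critical and $Z_i(\omega)\le t^{o(1)}$ for every fixed $i$.
\end{lemma}
\begin{proof}
The variable $f_{\min}-L_\omega(f)$ has mean at least $t^{-\alpha-o(1)}$. It is at most $\err(\lfloor t/2\rfloor)\le t^{-\alpha+o(1)}$. Hence it exceeds half its mean with probability $\pi_t\ge t^{-o(1)}$. By Markov's inequality, the events $Z_i>2^{i+1}\EE Z_i/\pi_t$ have total probability at most $\pi_t/2$.
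\end{proof}

By \eqref{eq:average}, this choice can preserve any finite list of bounds $g\prec a$. It can also preserve bounds $L(\beta)\le t^{o(1)}a$ with $\beta$ a sum of squares. A \emph{refinement} of $L$ is a critical sequence, for the same instances along a subsequence, that satisfies all bounds of these two types obtained so far. We keep the letter $L$ for it.

\section{Convergence rate on sphere products}
\label{sec:proof}

\subsection{Localization near a true point}

\begin{lemma}
\label{lem:point}
Let $L$ be critical and let $B_1,\dots,B_K\succeq0$ be nonzero, with $K$ bounded. After refinement, there is a bounded vector $z\in\R^n$ such that
\[
B_i[x]-B_i[z]\prec t^{-1}\sqrt{\|B_i\|\,B_i[z]}+t^{-2}\|B_i\|,\qquad i=1,\dots,K.
\]
\end{lemma}
\begin{proof}
Normalize so that $\|B_i\|=1/m$, and include $I/m$ in the list. Then $\xi_i:=B_i[x]$ and $1-\xi_i$ belong to $\Sigma_1$.

\emph{Step 1: localizing the forms.} Let $J$ be the probability density on $\R/\pi\mathbb Z$ proportional to $(\sin d\psi/(d\sin\psi))^{2\ell}$, where $\ell=\lceil\log t\rceil$ and $d=\lceil t/\log^2t\rceil$. This expression is at most $\min\{1,(\pi/(2d|\psi|))^{2\ell}\}$ for $|\psi|\le\pi/2$. It is bounded below for $|\psi|\le1/(d\ell)$. Hence every fixed moment of $t|\psi|$ is at most $t^{o(1)}$.

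Write $\xi=\sin^2\phi$. Then $\frac12(J(\theta-\phi)+J(\theta+\phi))$ is a polynomial in $\xi$ of degree at most $d\ell=o(t)$, nonnegative on $[0,1]$. By \eqref{eq:ml} it defines a kernel indexed by $\theta$. Put $\mu=\sin^2\theta$ and $\sigma=t^{-1}\sqrt\mu+t^{-2}$. If $\theta=\pm\phi+\psi$, then
\[
|\xi-\mu|/\sigma\le2t|\psi|+t^2\psi^2 .
\]
So the integral of $((\xi-\mu)/\sigma)^{2p}$ against the kernel is a polynomial in $\xi$ bounded by $t^{o(1)}$ on $[0,1]$. Take the product of these kernels for $\xi=\xi_1,\dots,\xi_K$. By \eqref{eq:ml}, \eqref{eq:average} and Lemma \ref{lem:refine}, we obtain a refinement and numbers $\mu_i\in[0,1]$ with
\[
\xi_i-\mu_i\prec\sigma_i:=t^{-1}\sqrt{\mu_i}+t^{-2}.
\]

\emph{Step 2: reducing variances.} Let $y_i=\sigma_i^{-1/2}B_i^{1/2}x$ and $y=(y_1,\dots,y_K)$. We claim that for any given set of $t^{O(1)}$ unit vectors $e$, there is a refinement with
\begin{equation}
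\label{eq:var}
\max_e\Var_L(e^Ty)\le t^{o(1)},\qquad\text{where }\Var_L(g):=L(g^2)-L(g)^2 .
\end{equation}
We construct one kernel for each block $y_i$ and use their product. It suffices to treat unit vectors $e$ in one block, and we drop the index $i$.

Let $\tau=\lfloor t/\log t\rfloor$, let $j$ be the largest odd integer at most $\min\{\tau,\mu^{-1/2}\}$, and let $d=\lceil\tau/j\rceil$. Up to factors $t^{o(1)}$, we have $j=1/(t\sigma)$ and $j^2\sigma=1/d$. The function $S(\xi)=\sin(j\phi)/\sin\phi$ is a polynomial in $\xi$ of degree $(j-1)/2$. It satisfies $S(\mu)\ge2j/\pi$, and $|S'|\le j^3$ on $[0,1]$ by Markov's inequality for polynomials. Put $w=S(\xi)B^{1/2}x$. Then $1-|w|^2=\cos^2(j\phi)\in\Sigma_j$, and \eqref{eq:ml} gives
\begin{equation}
\label{eq:bias}
L\big(|w-S(\mu)B^{1/2}x|^2\big)\le j^6L\big((\xi-\mu)^2\xi\big)\le t^{o(1)}d^{-2}.
\end{equation}

With respect to the standard Gaussian measure on $g_1,\dots,g_d\in\R^n$, the product
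\[
\prod_{l=1}^d\tfrac12\big((1+g_l^Tw)^2+1-|w|^2\big)
\]
is a kernel of order $dj=o(t)$. Fix $x$ and put $a=e^Tw$. Under this density, the $e^Tg_l$ are independent. Each has density $\frac12((1+as)^2+1-a^2)$ with respect to the Gaussian measure in $s\in\R$, and has mean $a$. Let $\bar g$ be the average of the $g_l$. The $2p$-th moment of $e^T\bar g-a$ is then a polynomial in $a$ of degree at most $4p$, bounded by $C_pd^{-p}$ on $[-1,1]$. Moreover $1\pm a=\frac12(|e\pm w|^2+1-|w|^2)\in\Sigma_j$. By \eqref{eq:ml} and \eqref{eq:average},
\[
\EE\,\big[L_\omega\big((e^T\bar g-a)^2\big)^p\big]\le\EE\, L_\omega\big((e^T\bar g-a)^{2p}\big)\le C_pd^{-p}.
\]
Summing over $e$ and taking $p$ arbitrarily large gives
\[
\EE\max_eL_\omega\big((e^T(\bar g-w))^2\big)\le t^{o(1)}/d .
\]
Finally,
\[
S(\mu)^2\sigma\Var_{L_\omega}(e^Ty)\le2L_\omega\big((e^T(\bar g-w))^2\big)+2L_\omega\big(|w-S(\mu)B^{1/2}x|^2\big).
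\]
So \eqref{eq:var} follows from \eqref{eq:bias} and Lemma \ref{lem:refine}.

\emph{Step 3: finding the point.} For $u\in\R^K$ let $B_u=\sum_iu_iB_i/\sigma_i$, so that $B_u[x]=\sum_iu_i|y_i|^2$. Let $\mathcal U$ be the set of unit vectors $u$ for which $B_u$ has at most $2K$ negative eigenvalues. For $u\in\mathcal U$, diagonalize $\sum_iu_i|y_i|^2$ on the range of $x\mapsto y$. This gives at most $2K$ unit vectors $e$ with $B_u[x]\ge-\sum_e(e^Ty)^2$ on $\R^n$.

Apply Step 2 to these vectors, for all $u$ in a $t^{-2}$-net of $\mathcal U$. For the refined $L$, put $\bar x=L(x)$ and $R=L(xx^T)-\bar x\bar x^T\succeq0$. Since $L(|y|^2)\le Kt^2$, we get
\begin{equation}
\label{eq:index}
\Tr(RB_u)\ge-t^{o(1)}\quad\text{uniformly for }u\in\mathcal U.
\end{equation}

On the subspace $V=\{g:g^TB_i\bar x=0\text{ for all }i\}$, minimize $|u(g)|^2$, where
\[
u_i(g)=\big(B_i[g]-\Tr(RB_i)\big)/\sigma_i .
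\]
A minimizer $g$ exists because $I/m$ is in the list. Let $u=u(g)$. Differentiating along $g$ gives $B_u[g]=0$. If $h\in V$ and $h^TB_ig=0$ for all $i$, then
\[
|u(g+sh)|^2=|u|^2+2s^2B_u[h]+O(s^4),
\]
so $B_u[h]\ge0$. These $h$ form a subspace of codimension at most $2K$. Hence $u=0$ or $u/|u|\in\mathcal U$. By \eqref{eq:index},
\[
|u|^2=B_u[g]-\Tr(RB_u)\le t^{o(1)}|u|.
\]
The point $z=\bar x+g$ satisfies $B_i[z]-L(\xi_i)=\sigma_iu_i$. Therefore $\xi_i-B_i[z]\prec\sigma_i$, and $z$ is bounded. Also $\mu_i\le B_i[z]+t^{o(1)}\sigma_i$, which gives $\sigma_i\le t^{o(1)}(t^{-1}\sqrt{B_i[z]}+t^{-2})$.
\end{proof}

\subsection{Removing the sphere constraints}

\begin{lemma}
\label{lem:free}
Let $L$ be critical. After refinement, there is a polynomial
\[
\varphi(x)=H[x]+\Phi(y(x)),\qquad y(x)=(S_1[x],\dots,S_K[x]),
\]
which is nonnegative on all of $\R^n$ and satisfies $\varphi-(f-f_{\min})\prec t^{-4}$. Here $0\preceq H\preceq t^{10}I$ and $\|S_i\|\le1$. The number $K$, and the degree and coefficients of $\Phi$, are bounded.
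\end{lemma}
\begin{proof}
Let $A$ be the direct sum of the $A_j$. In the $j$-th block, let $P_j$ project onto the eigenspaces of $A_j$ with eigenvalues at most $4c_0$, and $P_{m+j}$ onto the others. Put $H=\sum_jP_{m+j}AP_{m+j}$. Let $y(x)$ list the forms
\[
(P_ax)^TQ_i(P_bx),\qquad A[P_jx]/(4c_0),\qquad|P_ax|^2,
\]
for $i\le k$, $j\le m$ and $a,b\le2m$. Then $f=H[x]+G(y(x))$ for a fixed polynomial $G$.

Apply Lemma \ref{lem:point} to the matrices $2I+S_i$. We get $y(x)-\zeta\prec t^{-1}$, where $\zeta=L(y)$. Since $L(f)\le f_{\min}\le c_0$, we have $L(A[x])\le2c_0$. Thus $L(|P_jx|^2)\ge1/2$ for $j\le m$.

Let $x\in\R^n$ be such that $y(x)$ lies in a ball of small fixed radius around $\zeta$. Multiplying each $P_jx$ by $(1-|P_{m+j}x|^2)^{1/2}/|P_jx|$ gives a point $\hat x\in\X$ with $H[\hat x]=H[x]$. Hence
\[
f_{\min}\le f(\hat x)=H[x]+\Phi_0(y(x)),
\]
where $\Phi_0$ has bounded derivatives up to order four on the ball. Moreover $\Phi_0=G$ on the affine subspace given by $|P_jx|^2+|P_{m+j}x|^2=1$ for all $j$. This subspace contains $\zeta$ and $y(\X)$.

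Let $\Phi$ be the cubic Taylor polynomial of $\Phi_0-f_{\min}$ at $\zeta$, plus $C|y-\zeta|^4$. For a large constant $C$, we have $\Phi\ge\Phi_0-f_{\min}$ in the ball and $\Phi\ge0$ outside it. So $\varphi\ge0$ on $\R^n$. On $\X$, the difference $\varphi-(f-f_{\min})$ equals a polynomial in $y-\zeta$ with bounded coefficients and no terms of degree less than four.
\end{proof}

We fix $\varphi$ for the rest of the section. Since $\alpha<4$, all later refinements satisfy
\begin{equation}
\label{eq:negative}
L(\varphi)\le-t^{-\alpha-o(1)}.
\end{equation}
We also fix a constant $0<\gamma<1/20$.

\subsection{Making quadratic forms constant}

\begin{lemma}
\label{lem:freeze}
Let $L$ be critical and let $N\ge1$ be fixed. Let $Y_1,\dots,Y_K$ be a bounded number of symmetric matrices of norm $t^{O(1)}$. After refinement, there are a bounded vector $z$ and a polynomial map $\tilde x$ of bounded degree such that
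\[
\tilde x-x\prec t^{\gamma-1},\qquad Y_i[\tilde x]-Y_i[z]\prec t^{-N}\quad(i=1,\dots,K).
\]
\end{lemma}
\begin{proof}
After increasing $N$, we may assume that $\|Y_i\|\le1$. Put $\rho=t^{\gamma-1}$. Consider all pairs $(L,P)$, where $L$ is a refinement and $P$ is an orthogonal projector with $x-Px\prec\rho$. One may take $P=I$. For $u\in\R^K$ let $O_u=P(\sum_iu_iY_i)P$, and define the norm
\[
\nu(u)=L(|O_ux|^2)^{1/2}+\rho\|O_u\|+t^{-N}|u|.
\]
Since $t^{-N}|u|\le\nu(u)\le C|u|$, the number $\liminf\log\vol\{\nu\le1\}/\log t$ lies in $[0,KN]$. Choose a pair for which it is within $\gamma/10$ of its supremum.

By John's theorem, there is a basis $u_1,\dots,u_K$ for which $\nu(\sum_a c_au_a)$ and $|c|$ agree up to bounded factors. Write $O_a=O_{u_a}$. Then $\|O_a\|\le C/\rho$ and $L(|O_ax|^2)\le C$.

Split the spectrum of $O_a$ to write $O_a=\sum_l\pm B_{a,l}$, up to a term of norm at most $1/t$. Here $B_{a,l}\succeq0$, and the nonzero eigenvalues of $B_{a,l}$ are within a factor $t^{\gamma/2}$ of each other. A bounded number of terms suffices, and for every $z$,
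\[
\|B_{a,l}\|\,B_{a,l}[z]\le t^{\gamma/2}|O_az|^2 .
\]
Apply Lemma \ref{lem:point} to the nonzero matrices among the $B_{a,l}$ and the $(O_a+O_b)^2$. Applying $L$ to the estimate for $(2O_a)^2$ gives $|O_az|\le t^{o(1)}$. Consequently
\begin{equation}
\label{eq:local}
\begin{gathered}
O_ax\prec1,\qquad O_a[x]-O_a[z]\prec t^{\gamma/4-1},\\
(O_ax)^TO_bx-(O_az)^TO_bz\prec t^{-\gamma}.
\end{gathered}
\end{equation}

Let $\Gamma_{ab}=(O_az)^TO_bz+t^{-2N}u_a^Tu_b$. We claim that $\Gamma\succeq t^{-\gamma/4}I$ for large $t$. Otherwise, along a subsequence, there is $u$ with $\nu(u)$ of order one, $t^{-N}|u|\le t^{-\gamma/8}$ and $O_ux\prec t^{-\gamma/8}$. Within the range of $P$, let $P'$ project onto the eigenspaces of $O_u$ with eigenvalues of modulus at most $t^{-\gamma/8}/\rho$. Then
\[
|Px-P'x|^2\le\rho^2t^{\gamma/4}|O_ux|^2
\]
as quadratic forms, so $x-P'x\prec\rho$. Let $\nu'$ be the norm of the new pair. By \eqref{eq:local} and $\|O_a\|\le C/\rho$, we have $\nu'\le t^{o(1)}\nu$. Also $\nu'(u)\le t^{-\gamma/8+o(1)}$. So the volume of the unit ball has grown by a factor at least $t^{\gamma/8-o(1)}$. This contradicts the choice of the pair and proves the claim.

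We finish with a Newton iteration. For $\theta\in\R^K$, put
\begin{align*}
\tilde x(\theta)&=Px+\sum_b\theta_bO_bx,\\
e_a(\theta)&=O_a[\tilde x(\theta)]-O_a[z]+2t^{-2N}\sum_b\theta_b\,u_a^Tu_b .
\end{align*}
By \eqref{eq:local}, the constant term of $e(\theta)$ is $O_\prec(t^{\gamma/4-1})$, its linear part is $2\Gamma+O_\prec(t^{-\gamma})$, and its quadratic coefficients are $O_\prec(1/\rho)$. Let $\theta^0=0$ and $\theta^{i+1}=\theta^i-(2\Gamma)^{-1}e(\theta^i)$. By induction on $i$,
\[
\theta^i\prec t^{\gamma/2-1},\qquad e(\theta^i)\prec t^{\gamma/4-1-i\gamma/4}.
\]
After a bounded number of steps, $e(\theta)\prec t^{-N}$. Put $\tilde x=\tilde x(\theta)$, so that $\tilde x-x\prec\rho$.

Let $d_i=Y_i[\tilde x]-Y_i[Pz]$. Since $\tilde x$ lies in the range of $P$,
\[
e_a(\theta)=u_a^T\Big(d+2t^{-2N}\sum_b\theta_bu_b\Big).
\]
Every unit vector of $\R^K$ has bounded coordinates in the basis $(u_a)$, and $|u_b|\le Ct^N$. Hence $d\prec t^{-N}$, and the lemma holds with the point $Pz$.
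\end{proof}

\subsection{Transfer to bounded dimension}
The Lagrangian matrix of $\varphi$ at $x$ is
\[
\bM(x):=H+\sum_i\partial_i\Phi(y(x))\,S_i .
\]
Put $\kappa=t^{-\gamma}$. For $0\le b<2$, we say that $L$ has property $(\mathrm P_b)$ if there exist
\begin{itemize}
\item a subspace $E\subseteq\R^n$ of bounded codimension,
\item a symmetric operator $M$ on $E$ with $t^{-2}I\preceq M\preceq t^{11}I$,
\item a sum of squares $\beta\prec t^{O(1)}$ of bounded degree with $L(\beta)\le t^{-b+o(1)}$,
\end{itemize}
such that both matrix polynomials
\begin{equation}
\label{eq:P}
\kappa M+\beta(x)I\pm\Delta(x),\qquad\Delta(x):=\bM(x)|_E-M,
\end{equation}
are of the form $B(x)^TB(x)$ with $B$ of bounded degree. Here $|_E$ denotes the restriction of a quadratic form to $E$.

For $\|S\|\le1$, a polynomial $g$ and a number $a>0$, we have
\begin{equation}
\label{eq:trivial}
\frac{a^2+g^2}{2a}\,I\pm gS=\frac{(a\pm g)^2}{4a}(I+S)+\frac{(a\mp g)^2}{4a}(I-S).
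\end{equation}
With $a=1$, this shows that $(\mathrm P_0)$ holds for $E=\R^n$ and $M=H+I$.

\begin{lemma}
\label{lem:transfer}
Suppose that $L$ has property $(\mathrm P_b)$, and define $s>0$ by $s^4=t^{-b-2+9\gamma}$. After refinement, there are a bounded vector $z$ and a polynomial map $h$ of bounded degree, with values in a subspace of bounded dimension, such that
\[
h\prec t^{2\gamma-1},\qquad y(z+h)-y(x)\prec t^{4\gamma-2},\qquad L(\varphi(z+h))\le L(\varphi)+s^4 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a moving frame.} Split $E$ by a bounded number of spectral projectors $\Pi_l$ of $M$, so that the eigenvalues in each block are within a factor $t^\gamma$ of each other. Extend $M$, $M^{-1}$ and $\Pi_l$ by zero on $E^\perp$. Let $\cS$ consist of $H$ and the $S_i$.

Let $\cW_0$ consist of $I$ and the matrices $ue_0^T$, where $u$ runs through an orthonormal basis of $E^\perp$. For $1\le j\le D:=\lceil20/\gamma\rceil+1$, put
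\[
\cW_{j,l}=\{\Pi_lM^{-1}SW:S\in\cS,\ W\in\cW_{j-1}\},\qquad\cW_j=\cW_0\cup\bigcup_l\cW_{j,l}.
\]
These sets increase with $j$ and have bounded size. Their elements have norm $t^{O(1)}$.

Choose constants $0=N_0<N_1<\dots<N_D<N$, each sufficiently large in terms of $\gamma$ and the previous ones. Apply Lemma \ref{lem:freeze} to all forms
\[
(Wx)^TS(W'x),\qquad W,W'\in\cW_D,\quad S\in\cS\cup\{I,M\}.
\]
We obtain $\tilde x$ and $z$. We write $\approx$ for equality up to $O_\prec(t^{-N+O(N_D)})$.

\emph{Step 2: projecting onto the frame.} Let $v_0$ be the orthogonal projection of $x-\tilde x$ onto $E$. Fix $j\ge1$ and $l$. Let $U$ be the matrix with columns $M^{1/2}W\tilde x$, for $W\in\cW_{j,l}$. Then $U^TU\approx G$, where $G$ is the constant Gram matrix of the vectors $M^{1/2}Wz$. Let $G^+$ invert the eigenvalues of $G$ that are at least $t^{-N_j}$, and vanish on the other eigenspaces. Define $v_j\in E$ block by block through
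\[
g=M^{1/2}\Pi_lv_0,\qquad c=G^+U^Tg,\qquad M^{1/2}\Pi_lv_j=g-Uc .
\]
Then $c\prec t^{N_j+O(1)}$, and $|Uc|^2\approx c^TGc=g^TUc$. Hence
\[
(g-Uc)^TUc\approx0,\qquad|g-Uc|^2+|Uc|^2\approx|g|^2 .
\]
For a unit eigenvector $a$ of $G$ with eigenvalue below $t^{-N_j}$, we have $Ua\prec t^{-N_j/2}$. Therefore
\[
U^T(g-Uc)\approx(I-GG^+)U^Tg\prec t^{-N_j/2+O(1)}.
\]

Put $\rho=t^{2\gamma-1}$ and $x^j=x-v_j$. By the choice of the blocks, $v_j\prec\rho$ for all $j$. Moreover
\begin{equation}
\label{eq:frame}
x^j\approx\sum_{W\in\cW_j}c_W(x)\,W\tilde x,\qquad c_W\prec t^{N_j+O(1)}.
\end{equation}
For the component of $x-\tilde x$ in $E^\perp$, this holds because $\tilde x_0^2\approx z_0^2=1+o(1)$, so that $u\approx z_0^{-2}\tilde x_0\,(ue_0^T)\tilde x$.

Summing the estimate for $U^T(g-Uc)$ over $l$ gives $v_j^TSW\tilde x\prec t^{-N_j/2+O(1)}$ for $S\in\cS$ and $W\in\cW_{j-1}$. The same estimate bounds $v_j^TM(v_0-v_{j-1})$ by $t^{N_{j-1}-N_j/2+O(1)}$, and we have seen that $v_j^TM(v_0-v_j)\approx0$. As $N_j$ is large compared with $N_{j-1}$,
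\begin{equation}
\label{eq:orth}
v_j^TSx^{j-1}\prec t^{-10}\quad(S\in\cS),\qquad v_j^TM(v_{j-1}-v_j)\prec t^{-10}.
\end{equation}

\emph{Step 3: choosing the depth.} We have $x=x^j+v_j$ and $x^j=x^{j-1}+(v_{j-1}-v_j)$. So \eqref{eq:orth} gives $y(x)-y(x^j)\prec\rho^2$. Expanding $\Phi$ at $y(x)$ and using \eqref{eq:orth} again,
\begin{align*}
\varphi(x)-\varphi(x^j)&=\bM(x)[x]-\bM(x)[x^j]+O_\prec(\rho^4)\\
&=M[v_j]-\Delta[v_j]+2v_j^T\Delta v_{j-1}+O_\prec(\rho^4).
\end{align*}
By \eqref{eq:P}, every $E$-valued polynomial map $v$ of bounded degree satisfies
\[
|L(\Delta[v])|\le\kappa L(M[v])+L(\beta|v|^2).
\]
Apply this to $v_j$ and to $(2\kappa)^{-1/2}v_j\pm(2\kappa)^{1/2}v_{j-1}$, and use Lemma \ref{lem:rules}(iii). With $a_j=L(M[v_j])\ge0$, we obtain
\[
L(\varphi)-L(\varphi(x^j))\ge\big(\tfrac12-\kappa\big)a_j-2\kappa^2a_{j-1}-t^{o(1)}\big(\kappa^{-1}t^{-b}\rho^2+\rho^4\big).
\]
The last term is $o(s^4)$. If $a_j\ge\kappa a_{j-1}$ for some $j\le D$, choose that $j$; the first two terms then have a nonnegative sum. Otherwise $a_{D-1}\le\kappa^{D-1}a_0\le t^{-10}$, and we choose $j=D$. In both cases $L(\varphi(x^j))\le L(\varphi)+o(s^4)$.

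\emph{Step 4: changing the base point.} With the coefficients from \eqref{eq:frame}, put
\[
h(x)=\sum_{W\in\cW_j}c_W(x)\,Wz-z .
\]
It takes values in the span of the vectors $Wz$. By Step 1, $S[z+h]\approx S[x^j]$ for all $S\in\cS$, and $|h|^2\approx|x^j-\tilde x|^2$. The three assertions follow.
\end{proof}

\subsection{Improving the Lagrangian matrix}

\begin{lemma}
\label{lem:update}
If $L$ has property $(\mathrm P_b)$, then $\alpha\ge b+2-9\gamma$. Moreover, some refinement of $L$ has property $(\mathrm P_{b'})$ with $b'=b/2+1-8\gamma$.
\end{lemma}
\begin{proof}
Take $s$, $z$ and $h$ from Lemma \ref{lem:transfer}. Let $V$ be a subspace of bounded dimension $d\ge1$ containing the values of $h$. Put $\psi(g)=\varphi(z+g)\ge0$ for $g\in V$. This is a convex quadratic plus a polynomial with bounded coefficients. We have $h\prec t^{-\gamma/4}s$, and $L(\psi(h))\le s^4\le1$ by \eqref{eq:negative}. Convexity of the quadratic part gives $\psi(L(h))\le C$.

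\emph{Step 1: a nearby minimizer.} For $\lambda>0$, let $g_\lambda$ minimize $\psi(g)+\lambda|g|^2$ on $V$, and let $m_\lambda$ be the minimum. Let $\theta\in(0,1)$ be a constant to be chosen. Take the smallest $\lambda$ of the form $2^is^2$, $i\ge0$, with $|g_\lambda|^2\le\theta\lambda$. It exists because $\lambda|g_\lambda|^2\le\psi(0)$. If $i>0$, then $m_\lambda\ge m_{\lambda/2}\ge\theta\lambda^2/4$. So in all cases
\begin{equation}
\label{eq:lambda}
\theta\lambda^2\le4(m_\lambda+s^4),\qquad|g_\lambda|^4\le4\theta(m_\lambda+s^4).
\end{equation}
Testing with $g=L(h)$ gives $m_\lambda\le C+\lambda$. Thus $\theta\lambda$ and $|g_\lambda|$ are bounded independently of $\theta$.

In a suitable orthonormal basis $f_1,\dots,f_d$ of $V$, we can write
\[
\psi(g_\lambda+w)+\lambda|g_\lambda+w|^2=m_\lambda+\Omega(w)+T(w)+R(w).
\]
Here $\Omega(w)=\sum_a\omega_aw_a^2$ with $0\le\omega_1\le\dots\le\omega_d$, the form $T$ is cubic, and $R$ collects the terms of higher degree. The coefficients of $T$ and $R$ are bounded independently of $\theta$.

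By minimality, $\Omega(w)+\tau T(w)+C\tau^2\ge0$ for $|w|=1$ and $|\tau|\le1$. Hence $|T(w)|\le C\sqrt{\Omega(w)}$ on the unit sphere. Restricting to the span of $f_1,\dots,f_a$ shows that each monomial of $T$ with largest index $a$ has coefficient $O(\sqrt{\omega_a})$. Therefore
\[
T(w)=\sum_a\sqrt{\omega_a}\,w_a\,T_a(w),
\]
where the quadratic forms $T_a$ have bounded coefficients. In particular, $\frac12\Omega+T+\frac12\sum_aT_a^2$ is a sum of squares.

From now on put $w=h(x)-g_\lambda$. Applying $L$ gives
\[
L(\psi(h))+\lambda s^2\ge m_\lambda+\tfrac12L(\Omega(w))-C_1(|g_\lambda|^4+s^4),
\]
with $C_1\ge1$ independent of $\theta$. Choose $\theta=1/(16C_1)$. Using \eqref{eq:lambda} and $\lambda s^2\le\theta\lambda^2/16+4s^4/\theta$, we find
\begin{equation}
\label{eq:cubic}
L(\psi(h))\ge\tfrac12m_\lambda+\tfrac12L(\Omega(w))-Cs^4 .
\end{equation}
So $L(\varphi)\ge-Cs^4$, and \eqref{eq:negative} gives $\alpha\ge b+2-9\gamma$. Since $L(\psi(h))\le s^4$, we also deduce from \eqref{eq:lambda} and \eqref{eq:cubic} that
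\[
m_\lambda\le Cs^4,\qquad L(\Omega(w))\le Cs^4,\qquad w\prec s .
\]

\emph{Step 2: the new matrix.} Put $z_*=z+g_\lambda$. Let $E'$ be the subspace of vectors orthogonal to all $Sz_*$ and $Sf_a$, for $S\in\cS$. It has bounded codimension. For $|\tau|\le1$, the point $p=z_*+\tau f_a$ satisfies
\[
\varphi(p)\le C(s^4+\omega_a\tau^2+\tau^4).
\]
For a unit vector $v\in E'$ we have $S[p+sv]=S[p]+s^2S[v]$ for all $S\in\cS$. Since $\varphi$ is nonnegative on $\R^n$,
\[
0\le\varphi(p+sv)\le\varphi(p)+s^2\,\bM(p)[v]+Cs^4 .
\]

Write $\bM(p)|_{E'}=\bM(z_*)|_{E'}+\tau O_a+O(\tau^2)$, where $\|O_a\|$ is bounded. Note that $\tau^2\le s^2+\tau^4/s^2$. For a large constant $C$, the operator $M'=\bM(z_*)|_{E'}+Cs^2I$ therefore satisfies $s^2I\preceq M'\preceq t^{11}I$ and
\[
M'+\tau O_a+Cs^{-2}(\omega_a\tau^2+\tau^4)I\succeq0
\]
for $|\tau|\le1$. The same inequality holds for $|\tau|\ge1$, because $O_a$ is bounded and $s\le 1$. So this univariate matrix polynomial has the form $B^TB$. Substitute $\tau=\pm d\,w_a/\kappa$, multiply by $\kappa/d$, and sum over $a$. It follows that
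\[
\kappa M'\pm\sum_aw_aO_a+C\kappa^{-3}s^{-2}\big(\Omega(w)+|w|^4\big)I
\]
has the form $B(x)^TB(x)$.

Finally, $y(x)=y(z_*+w)+O_\prec(s^2)$ and $w\prec s$. Hence
\[
\bM(x)|_{E'}-M'=\sum_aw_aO_a+\sum_ir_i(x)\,S_i|_{E'}-Cs^2I,\qquad r_i\prec s^2 .
\]
By \eqref{eq:trivial} with $a=s^2$, condition \eqref{eq:P} holds for $E'$, $M'$ and
\[
\beta'=C\kappa^{-3}s^{-2}\Big(s^4+\Omega(w)+|w|^4+\sum_ir_i^2\Big).
\]
We have $\beta'\prec t^{O(1)}$ and $L(\beta')\le t^{o(1)}\kappa^{-3}s^2\le t^{-b'}$. Since $s^2\ge t^{-2}$, this is $(\mathrm P_{b'})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Suppose that $\alpha<4$. Start from $(\mathrm P_0)$ and apply Lemma \ref{lem:update} any fixed number of times. The successive values of $b$ increase to $2-16\gamma$. Hence $\alpha\ge4-25\gamma$. This is a contradiction for small $\gamma$.
\end{proof}

\begin{remark}
Consider $c^Tp+F(Bp)$ on the standard simplex, where $c$ is arbitrary and the $k$ rows of $B$ have entries in $[-1,1]$. Substitute $p_i=x_i^2$ and average a certificate over all sign changes of $x$. This shows that the Schm\"udgen-type bounds also converge at the rate $O(t^{-4+\varepsilon})$, with a constant depending only on $F$ and $\varepsilon$.
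\end{remark}

\section{Application to quantum Wasserstein distance}
\label{sec:qw}

\subsection{Problem statement and main result}
Let $\rho$ and $\nu$ be states on $\C^n$, that is, positive semidefinite matrices of trace one. For unit vectors $x,y\in\C^n$, the squared Frobenius distance between $xx^*$ and $yy^*$ is $2-2|x^*y|^2$. The associated order $2$ distance \cite{beatty,cm} is given by
\[
W_2^2(\rho,\nu)=\min_\mu\Big\{\int(2-2|x^*y|^2)\,d\mu\ :\ \int xx^*d\mu=\rho,\ \int yy^*d\mu=\nu\Big\},
\]
where $\mu$ ranges over the probability measures on the complex bi-sphere. Miller \cite{miller} proved that $W_2$ is a metric.

We identify the complex bi-sphere with $S^{2n-1}\times S^{2n-1}$, as in \cite[Section 4.2]{magron}. The relaxation $W_2^2(\rho,\nu)_t$ of \cite{cm} is obtained by replacing $\mu$ with a pseudo-expectation of order $t\ge2$. Let
\[
\delta_n(t):=\sup_{\rho,\nu}\big(W_2^2(\rho,\nu)-W_2^2(\rho,\nu)_t\big)
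\]
be its worst-case error over the states on $\C^n$.

\begin{theorem}
\label{th:qw}
For every $\varepsilon>0$ there is $C_\varepsilon$ such that $\delta_n(t)\le C_\varepsilon t^{-4+\varepsilon}$ for all $n\ge1$ and $t\ge2$. There is an absolute constant $c>0$ such that $\delta_n(t)\ge c\,t^{-4}$ for all $n\ge8$ and $t\ge2$.
\end{theorem}

\begin{remark}
In \cite{cm,magron} the cost is printed as $\Tr[(xx^*-yy^*)\overline{(xx^*-yy^*)}]$. We read the bar as an adjoint, which gives the Frobenius distance. If it is read entrywise, the cost is a polynomial in six bounded real quadratic forms, and the upper bound holds for that cost too.
\end{remark}

\subsection{Proof of the upper bound}
The upper bound is the case $m=2$, $q_1+\mathbf{i}q_2=x^*y$, $F=2-2q_1^2-2q_2^2$ of the following statement.

\begin{corollary}
\label{cor:gmp}
Let $\X$ be a product of $m$ real or complex unit spheres, and let $F$ and $q$ be as in \eqref{eq:class}, in real coordinates. Let $\rho_1,\dots,\rho_m$ be states on the corresponding spaces. Let $\mathfrak p$ be the minimum of $\int F(q)\,d\mu$ over the probability measures on $\X$ with $\int x_jx_j^*\,d\mu=\rho_j$ for all $j$. Let $\mathfrak p_t$ be its relaxation of order $t\ge\max\{1,\deg F\}$. Then, for every $\varepsilon>0$,
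\[
0\le\mathfrak p-\mathfrak p_t\le C(F,m,\varepsilon)\,t^{-4+\varepsilon}.
\]
\end{corollary}
\begin{proof}
For Hermitian $A=(A_1,\dots,A_m)$, put $f_A=\sum_jx_j^*A_jx_j+F(q)$. The probability measures on $\X$ form a compact convex set, so the minimax theorem gives
\[
\mathfrak p=\sup_A\Big((f_A)_{\min}-\sum_j\Tr(A_j\rho_j)\Big).
\]
Every feasible $L$ satisfies $L(F(q))=L(f_A)-\sum_j\Tr(A_j\rho_j)$. Apply Theorem \ref{th:main} to $f_A$ and take the supremum over $A$.
\end{proof}

\subsection{Proof of the lower bound}
The lower bounds in \cite{bgh,zeiss} use nonnegative quartics that are not sums of squares. We do the same with the polynomial
\[
\chi_0(\xi)=\xi_1^4+\xi_2^2\xi_3^2+\xi_2^2+\xi_3^2-4\xi_1\xi_2\xi_3
\]
of Choi and Lam \cite{choilam}. The task is to realize it at a small scale, although the cost is fixed.

\paragraph{A nonnegative biquadratic form.}
Index $\R^4$ by $0,1,2,3$. Take parameters $\theta\in(0,1)$, $\lambda\ge1$ and small $\eta,h>0$. Let $Z=e_0e_1^T$, and define symmetric matrices $R$ and $D$ by
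\[
R[v]=\lambda v_2v_3-2hv_0v_1,\qquad D[v]=h^2(\lambda v_2^2+\lambda v_3^2-4v_1^2).
\]
Put $T=I+\eta Z$ and $\Gamma=(T+T^T)/2+\eta R\succ0$. Consider
\begin{equation}
\label{eq:form}
p(v,w)=\big(2\Gamma[v]+\theta\eta^2D[v]\big)\Gamma[w]+2|v|^2|Tw|^2-\big(v^T(\Gamma+T)w\big)^2 .
\end{equation}
By Lagrange's identity, $p=p_0+\theta\eta^2D[v]\,\Gamma[w]$, where
\[
p_0=2|\Gamma^{1/2}v\wedge\Gamma^{1/2}w|^2+2|v\wedge Tw|^2+\big(v^T(\Gamma-T)w\big)^2 .
\]

Let $v,w$ be unit vectors with $v^Tw\ge0$, so that $|v-w|\le\sqrt2\,|v\wedge w|$. With constants depending only on $\lambda$,
\begin{align*}
\eta|v\wedge Zv|&\le|v\wedge Tw|+(1+O(\eta))|v\wedge w|,\\
\eta|R[v]|&\le|v^T(\Gamma-T)w|+O(\eta)|v\wedge w|.
\end{align*}
Hence $p_0/\Gamma[w]\ge(1-O(\eta))\eta^2\sigma(v)$, where $\sigma(v)=|v\wedge Zv|^2+R[v]^2$. Since $|v\wedge Zv|^2=v_1^2(1-v_0^2)\ge v_1^4$, we have
\[
(1+4h^2)\sigma(v)+D[v]\ge v_1^4+\lambda^2v_2^2v_3^2+\lambda h^2v_2^2+\l\!\ambda h^2v_3^2-4\lambda h\,v_0v_1v_2v_3 .
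\]
The right-hand side is nonnegative by the inequality of arithmetic and geometric means. So, given $\theta$ and $\lambda$, the form $p$ is nonnegative for all small $\eta$ and $h$.

For $s\in\R^3$, substitute
\begin{equation}
\label{eq:chart}
v=(1,\,s_1,\,s_2/\sqrt\lambda,\,s_3/\sqrt\lambda),\qquad w=v-\tfrac\eta2s_1e_0 .
\end{equation}
Then $Tw=v+\frac\eta2s_1e_0$ and
\[
v^T(\Gamma-T)w=\eta(s_2s_3-2hs_1)-\eta^2\big(\tfrac14-\tfrac h2\big)s_1^2 .
\]
Thus $p$ becomes a polynomial in $(h,s)$ with no terms of degree less than four. At $s=h\xi$, the quotient $p/(\eta^2h^4)$ tends as $h\to0$ to a quartic
\[
\chi(\xi)=\xi_1^4+\frac{\xi_1^2(\xi_2^2+\xi_3^2)}{\lambda}+(\xi_2\xi_3-2\xi_1)^2+\theta(\xi_2^2+\xi_3^2-4\xi_1^2)+O(\eta).
\]
The quartic sums of squares form a closed cone that does not contain $\chi_0$. We fix $\theta$ close to $1$ and $\lambda$ large, and then $\eta$ small, so that $\chi$ is not a sum of squares.

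\paragraph{From the form to a pair of states.}
Put $x=v/|v|$ and $y=\Gamma^{1/2}w/|\Gamma^{1/2}w|$. By \eqref{eq:form},
\[
f_h(x,y):=\frac{p(v,w)}{9|v|^2\,\Gamma[w]}=A[x]+B[y]-(x^TKy)^2
\]
on $S^3\times S^3$, where $A$ and $B$ are symmetric and $K=(\Gamma+T)\Gamma^{-1/2}/3$ is a contraction.

For real $a$, the quadratic form $A[x]+B[y]-2a\,x^TKy+a^2|x|^2$ is nonnegative when $|x|=|y|$. By Finsler's lemma, which is used similarly in \cite{miller}, it becomes positive semidefinite after adding a multiple of $|x|^2-|y|^2$. Now let $x,y$ be complex unit vectors, rotate the phase of $y$ so that $x^*Ky$ is real, and take $a=x^*Ky$. We obtain
\begin{equation}
\label{eq:complex}
x^*Ax+y^*By\ge|x^*Ky|^2 .
\end{equation}

Embed two copies of $\C^4$ isometrically in $\C^8\subseteq\C^n$ by
\[
x\mapsto(x,0),\qquad y\mapsto\big(Ky,(I-K^TK)^{1/2}y\big).
\]
The inner product of the images is $x^*Ky$. A pseudo-expectation $L$ of order $t$ on $S^3\times S^3$ pushes forward to a feasible point of the relaxation, for its own second moments $\rho$ and $\nu$. Every measure that is feasible for $\rho$ and $\nu$ is supported on the product of the two images. So \eqref{eq:complex} gives
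\[
W_2^2(\rho,\nu)\ge2-2L(A[x]+B[y]),\qquad W_2^2(\rho,\nu)_t\le2-2L\big((x^TKy)^2\big).
\]
Hence $L(f_h)\ge-\delta(t)/2$, where $\delta(t):=\inf_{n\ge8}\delta_n(t)$. By duality, $f_h+\epsilon\in\Sigma_t$ for every $\epsilon>\delta(t)$.

\paragraph{Rescaling the certificate.}
The function $\delta$ is nonincreasing, so it suffices to exclude that $t^4\delta(t)\to0$ along a subsequence. In that case choose $h=o(1/t)$ and $\epsilon>\delta(t)$ with $\epsilon=o(h^4)$. Write $f_h+\epsilon=|G|^2$, where $G$ is a polynomial map of degree at most $t$. Let $g(s)$ be $G$ evaluated along \eqref{eq:chart}. Then $|g(s)|\le C(t^{-2}+|s|^2)$ for $|s|\le1$.

For arbitrary real unit vectors $e$ and $u$, put $\phi(\tau)=e^Tg(\tau u)$. In spherical coordinates, $e^TG$ is a bounded trigonometric polynomial of degree at most $t$ in each of six angles. We choose these coordinates to be regular at $x=y=e_0$. Then $\phi$ is analytic and bounded by $e^{Ct}$ on a fixed complex disc $|\tau|\le3r$. Its Taylor polynomial $P$, of a suitable odd degree $d$ proportional to $t$, is therefore within $e^{-t}$ of $\phi$ for $|\tau|\le r$.

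With $T_d$ the Chebyshev polynomial, let
\[
\omega(\tau)=\Big(\frac{r\,T_d(\tau/r)}{d\tau}\Big)^2 .
\]
On $[-r,r]$ we have $0\le\omega\le\min\{1,r^2/(d\tau)^2\}$, so $P\omega=O(t^{-2})$ there. As $\deg(P\omega)\le3d$, Bernstein's growth estimate extends this bound to the complex disc $|\tau|\le r/d$. On that disc $|\omega|$ is bounded below, and hence $\phi=O(t^{-2})$. By Cauchy's estimates, $\phi$ differs from its quadratic Taylor polynomial by $O(t|\tau|^3)$ for $|\tau|\le r/(2d)$.

These bounds are uniform in $e$ and $u$. Since $th\to0$, the map $\xi\mapsto g(h\xi)/h^2$ differs from a quadratic polynomial map by $o(1)$ on compact sets. But $|g(h\xi)|^2/h^4\to\eta^2\chi(\xi)/9$. So $\chi$ is a limit of quartic sums of squares, a contradiction. This completes the proof of Theorem \ref{th:qw}.\qed

\section{Concluding remarks}
For a fixed polynomial in bounded quadratic forms, on a fixed number of spheres, the hierarchy converges with exponent $4$ uniformly in the dimension, up to an arbitrarily small loss. For the squared order $2$ quantum Wasserstein distance with the Frobenius cost, the relaxation order needed to guarantee accuracy $\delta$ for all states in all dimensions is $\delta^{-1/4+o(1)}$.

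Three questions remain open. The first is whether the factor $t^\varepsilon$ can be removed, with an explicit constant. One obstacle is Lemma \ref{lem:transfer}, where the size of the frame grows exponentially with its depth. The second is whether Theorem \ref{th:main} extends to sets defined by a bounded number of quadratic constraints, under a quantitative constraint qualification. The third concerns the lower bound, in which the states depend on $t$: we have not shown that a single pair of states exhibits the exponent $4$.

\medskip
\noindent\emph{Typographical correction.} In Section 4.3, the lower bound for $(1+4h^2)\sigma(v)+D[v]$ should read
$v_1^4+\lambda^2v_2^2v_3^2+\lambda h^2v_2^2+\lambda h^2v_3^2-4\lambda h\,v_0v_1v_2v_3$.

\end{document}
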